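\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\UU}{UU^\top}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\girth}{\operatorname{girth}}
\newcommand{\st}{\text{s.t.}}
\newcommand{\cvx}{\mathrm{cvx}}

\begin{document}

\title{A Sharp Logarithmic Law for Nonconvex Sparse Spectral Clustering and the Exponential Looseness of Its Convex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Spectral Clustering (SSC) seeks an $n\times n$ projection $\UU$ of rank $k$ which is sparse and has a large inner product with the affinity matrix. It is solved either directly, as a nonconvex problem, or after the projections are replaced by their convex hull. This work determines the effect of that replacement on regular expanders of large degree and girth. Under the entrywise budget $\norm{\UU}_1\le Sn$, the largest affinity of a projection is $(\frac4\pi+o(1))\sqrt{k(n-k)}\log S$, while the relaxation attains $(\frac12+o(1))nS$. So the relaxation underestimates the required budget exponentially, and we find the exact exponent. The upper bound holds for every graph of sufficiently large girth, and an explicit rotation attains it. For general affinity matrices the loss is not even dimension-free: the convex solution can have $\ell_1$-norm $O(n)$ although every projection with one percent of its affinity has $\ell_1$-norm above $n^{1+c}$. Finally, global minimizers of nonconvex SSC approximately recover planted clusters under locally tree-like noise of arbitrarily large degree, including on instances where convex SSC fails for every value of its parameter.
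\end{abstract}

\section{Introduction}

Spectral Clustering (SC) \cite{njw} is a standard way to divide $n$ data points into $k$ groups. It starts from a symmetric nonnegative affinity matrix $W$, forms the normalized Laplacian $L$, and minimizes $\ip{L}{\UU}$ over $U\in\mathbb{R}^{n\times k}$ with $U^\top U=I$. The normalized rows of $U$ are then grouped by k-means.

If the groups are perfectly separated, the projection $\UU$ is block diagonal. For this reason Lu, Yan and Lin \cite{lyl} proposed Sparse Spectral Clustering (SSC), which adds a sparsity penalty on $\UU$. With the entrywise $\ell_1$-norm, the model is
\begin{equation}\label{ncvx}
\min_{U\in\mathbb{R}^{n\times k}}\ \ip{L}{\UU}+\beta\norm{\UU}_1,\quad \st\ U^\top U=I.
\end{equation}
They solved the relaxation
\begin{equation}\label{cvx}
\min_{X}\ \ip{L}{X}+\beta\norm{X}_1,\quad \st\ 0\preceq X\preceq I,\ \Tr X=k,
\end{equation}
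and took the $k$ leading eigenvectors of its solution $X^*$ as the embedding. Lu, Feng, Lin and Yan \cite{lfly} objected that a sparse $X^*$ need not lead to a sparse projection, so that the quality of this embedding is unknown. They applied the Alternating Direction Method of Multipliers (ADMM) to a smoothed form of (\ref{ncvx}), proved that its limit points are stationary, and observed better clusterings.

Their work leaves the comparison of the two models open. Is only the eigenvector rounding at fault, or can the relaxation promise a sparsity that no projection has? How large is the difference? Does it affect the clusters?

In this work we answer these questions. When all row sums of $W$ equal $\Delta$, we have $L=I-W/\Delta$, and both models maximize
\begin{equation}\label{psi}
\Psi(X)=\ip{W}{X}-b\norm{X}_1,\qquad b=\beta\Delta,
\end{equation}
over their feasible sets. We call $\ip{W}{X}$ the \emph{affinity} of $X$. The projection onto the indicator vectors of a partition has $\ell_1$-norm exactly $n$, so we write the sparsity budget as $\norm{X}_1\le Sn$. Let $W$ be the adjacency matrix of a Ramanujan graph of large degree and girth. We prove that, as $S$ grows, the largest affinity within this budget is
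\begin{equation}\label{law}
\Big(\frac4\pi+o(1)\Big)\sqrt{k(n-k)}\,\log S\ \text{ for (\ref{ncvx})},\qquad
\Big(\frac12+o(1)\Big)nS\ \text{ for (\ref{cvx})}.
\end{equation}
For example, when $k=n/2$, a projection needs the budget $e^{(\pi/4+o(1))S}$ to match what the relaxation does with the budget $S$.

The core of (\ref{law}) is an inequality for arbitrary projections: their mass on the edges of a graph without short cycles is only logarithmic in their $\ell_1$-norm (Theorem~\ref{thm1}). Its constant $4/\pi$ is optimal (Theorem~\ref{thm2}). The same method shows that (\ref{cvx}) has no rounding which keeps a fixed fraction of the affinity with a dimension-free loss of sparsity (Theorem~\ref{thm3}). It also shows that (\ref{ncvx}) cannot overfit tree-like noise, whereas (\ref{cvx}) can lose almost all the clusters to such noise (Theorem~\ref{thm4}).

\section{The Proposed Rotation Algorithm}

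We first construct the projections which attain (\ref{law}). Throughout, projections are orthogonal, $\norm{\cdot}$ is the Frobenius norm, $\norm{\cdot}_2$ is the spectral or Euclidean norm, $J=\1\1^\top$, and $\log$ is the natural logarithm. The letter $C$ denotes absolute constants which may change between occurrences. For $1\le k<n$ we put
\[
\alpha=k/n,\qquad \sigma=\sqrt{\alpha(1-\alpha)},\qquad\text{so that }\ \sigma n=\sqrt{k(n-k)}.
\]

\begin{algorithm}[h]
\caption{A sparse projection with large affinity}\label{alg}
\textbf{Input:} a $d$-regular graph $G$ on $n$ vertices, $k$, and $S\ge16$. Set $\varepsilon=1/\log S$ and $t=\frac4\pi\log(\varepsilon S)$.
\begin{enumerate}
\item Draw a uniformly random set $T$ of $k$ vertices. Let $\Theta$ be diagonal, with entries $1$ on $T$ and $-1$ elsewhere.
\item Keep those edges $uv$, with $u\in T$ and $v\notin T$, for which $u$ has at most $(1+2\varepsilon)(1-\alpha)d$ neighbors outside $T$ and $v$ has at most $(1+2\varepsilon)\alpha d$ neighbors in $T$. Let $A'$ be their adjacency matrix.
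\item Set $\lambda=(1+2\varepsilon)\sigma d$, $\ \Omega=A'\Theta/\lambda$, and $Q=\exp\big(\frac t2\arctan((1-\varepsilon)\Omega)\big)$.
\end{enumerate}
\textbf{Output:} the matrix $U$ formed by the columns of $Q$ indexed by $T$.
\end{algorithm}

Algorithm~\ref{alg} rotates a coordinate subspace along the edges of $G$. The affinity gained is proportional to $t$. For the plain rotation $\exp(\frac t2\Omega)$, the bound on the $\ell_1$-norm would grow like $e^t$. Since $\arctan$ maps the unit disc into the strip $|\operatorname{Re}w|<\pi/4$, inserting it lowers this growth to about $e^{\pi t/4}$. The next section shows that no projection, however it is constructed, has a better exponent.

\section{Main Result: The Logarithmic Law}

Let $G$ be a simple graph on $n$ vertices with adjacency matrix $A$. Its girth is the length of its shortest cycle. Sums over $u\sim v$ run over ordered pairs of adjacent vertices. We need two definitions.

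\begin{definition}
$\Phi(S)$ is the maximum of $\ip{A}{P}$ over the projections $P$ of rank $k$ with $\norm{P}_1\le Sn$. Similarly, $\Phi_{\cvx}(S)$ is the maximum of $\ip{A}{X}$ over the feasible points $X$ of (\ref{cvx}) with $\norm{X}_1\le Sn$.
\end{definition}

\begin{definition}\label{defZ}
Give each edge of $G$ a sign, and let $s(\gamma)$ be the product of the signs along a walk $\gamma$ of length $|\gamma|$. Let $H$ be a set of vertices and let $1\le\ell<\girth(G)/2$. The \emph{path kernel} $Z(z)$ is the symmetric matrix with unit diagonal such that, for $u\neq v$,
\[
Z_{uv}(z)=\begin{cases}s(\gamma)z^{|\gamma|},&\text{if a path $\gamma$ with $|\gamma|\le\ell$ joins $u$ to $v$ in $G-H$,}\\ 0,&\text{otherwise.}\end{cases}
\]
The bound on $\ell$ makes such a path unique.
\end{definition}

For the two-sided form of the law we use the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] $G$ is $d$-regular, $S\ge16$, and $\sigma^4d\ge\log^3S$.
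\item[\textbf{A2.}] $\girth(G)\ge 2C_0\log^3S\,\log^2d\,\log(Sd)$, where $C_0=2\cdot10^4$.
\item[\textbf{A3.}] $G$ is $d$-regular with girth at least $5$, and the eigenvalues of $A$ on $\1^\perp$ lie in $[-2\sqrt d,2\sqrt d]$.
\end{itemize}

We comment on these assumptions. First, the upper bound (Theorem~\ref{thm1}) needs neither regularity nor expansion, and holds for every rank. Second, A3 is used only for the convex model. Third, the assumptions are compatible. Let $a$ and $q>2\sqrt a$ be distinct primes congruent to $1$ modulo $4$, with $a$ a square modulo $q$. Lubotzky, Phillips and Sarnak \cite{lps} constructed an $(a+1)$-regular Cayley graph on $n=q(q^2-1)/2$ vertices, with girth at least $\frac23\log_an$, whose eigenvalues on $\1^\perp$ have modulus at most $2\sqrt a$. We call it an \emph{LPS graph}. By Dirichlet's theorem and quadratic reciprocity, we may take $q\equiv1\pmod{4aM}$ for any given $M$. Thus, for fixed degree, $n$ can be arbitrarily large and divisible by $M$.

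We now give three lemmas and then the main theorems.

\begin{lem}\label{lem1}
Suppose that A1 holds and $\girth(G)\ge7$. The output of Algorithm~\ref{alg} always satisfies $U^\top U=I$ and $\norm{\UU}_1\le Sn$. Moreover,
\[
\mathbb{E}\ip{A}{\UU}\ge\frac4\pi\,\sigma n\,(\log S-\log\log S-C).
\]
\end{lem}

\begin{proof}
The kept edges form a bipartite graph, so $\Theta A'=-A'\Theta$. Its two degree bounds give $\norm{A'}_2\le\lambda$. Hence $\Omega$ is skew-symmetric, anticommutes with $\Theta$, and has $\norm{\Omega}_2\le1$. Since $\arctan$ is odd, $Q$ is orthogonal and $\Theta Q^\top=Q\Theta$. Therefore $U^\top U=I$ and
\begin{equation}\label{rot}
2\UU-I=Q\Theta Q^\top=\varphi(\Omega)\Theta,\qquad
\varphi(w)=e^{t\arctan((1-\varepsilon)w)}=\sum_{j\ge0}c_jw^j .
\end{equation}
Cauchy's estimate gives $|c_j|\le e^{\pi t/4}(1-\varepsilon)^j=\varepsilon S(1-\varepsilon)^j$, so $\sum_j|c_j|\le S$. Also $\norm{\Omega^j}_1\le\1^\top(A'/\lambda)^j\1\le n$. Thus $\norm{\UU}_1\le(S+1)n/2\le Sn$.

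Next we count the kept edges. For $u\sim v$, the event $\{u\in T,\ v\notin T\}$ has probability at least $\sigma^2$. Given this event, $v$ has $1+\xi$ neighbors in $T$, where $\xi$ is hypergeometric with
\[
\operatorname{Var}\xi\le\mathbb{E}\xi=\frac{(d-1)(k-1)}{n-2}\le\alpha d.
\]
By A1, $\alpha d\ge\varepsilon^{-3}$. So the degree test at $v$ can fail only if $\xi-\mathbb{E}\xi>\varepsilon\alpha d$. By Chebyshev's inequality, this has probability at most $1/(\varepsilon^2\alpha d)\le\varepsilon$. The same holds at $u$. Hence
\begin{equation}\label{kept}
\mathbb{E}\ip{A}{A'}\ge2(1-2\varepsilon)\sigma^2nd.
\end{equation}

Write $\varphi(w)=1+c_1w+c_2w^2+\rho(w)$, where $c_1=(1-\varepsilon)t$ and $c_2=c_1^2/2$. Note that $t\ge1$. For real $\theta\in[-1,1]$ we have $|\varphi(i\theta)|=1$ and $|\rho(i\theta)|\le Ct^3|\theta|^3$. The latter follows from Taylor's theorem when $|\theta|\le\frac12$, and from the triangle inequality otherwise. Since $\Omega$ is normal,
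\[
\norm{\rho(\Omega)}\le Ct^3\norm{\Omega^3}\le Ct^3\lambda^{-3}(\Tr A^6)^{1/2}.
\]
Every closed walk of length $6$ traces a tree, so $\Tr A^6\le5nd^3$. Using $\norm{A}=\sqrt{nd}$ and A1, we obtain
\[
|\ip{A}{\rho(\Omega)\Theta}|\le \frac{Ct^3n}{\sigma^3d}\le C\sigma n.
\]
As $G$ has no loops or triangles, $A$ is orthogonal to $I$, $\Theta$ and $\Omega^2\Theta$. Also $\Omega\Theta=A'/\lambda$. So (\ref{rot}) and (\ref{kept}) give
\[
\mathbb{E}\ip{A}{\UU}\ge\frac{(1-\varepsilon)(1-2\varepsilon)}{1+2\varepsilon}\,t\sigma n-C\sigma n\ge(1-5\varepsilon)t\sigma n-C\sigma n.
\]
The claim follows because $\varepsilon t\le4/\pi$.
\end{proof}

The next lemma is an inequality of Bernstein--Szeg\H{o} type. We prove it by the standard Green function argument (see, e.g., \cite{baran}).

\begin{lem}\label{lem2}
Let $f$ be a real polynomial with $|f|\le1$ on $[-1,1]$, $|f(0)|<1$, and $|f|\le M$ on the closed complex unit disc. Then
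\[
|f'(0)|\le\frac4\pi\log(2M+1)\sqrt{1-f(0)^2}.
\]
\end{lem}

\begin{proof}
Let $g$ be the Green function of $\mathbb{C}\setminus[-1,1]$ with pole at infinity, so that $g(\cos\zeta)=|\operatorname{Im}\zeta|$. It is continuous and subharmonic on $\mathbb{C}$ and vanishes on $[-1,1]$. Since $|\cos\zeta|\ge\sinh|\operatorname{Im}\zeta|$, we have $g(w)\le\log(2|w|+1)$.

On the upper half disc, $h(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is harmonic and nonnegative, and it equals $1$ on the open semicircle. The subharmonic function $g\circ f$ vanishes on $[-1,1]$ and is at most $\log(2M+1)$ on the semicircle. By the maximum principle, for $0<\theta<1$,
\[
g(f(i\theta))\le\log(2M+1)\,h(i\theta)=\frac4\pi\log(2M+1)\arctan\theta.
\]
Near $0$, the function $\arccos f$ is analytic and real on the real axis. So the left side equals $\theta|f'(0)|/\sqrt{1-f(0)^2}+O(\theta^2)$. Divide by $\theta$ and let $\theta\to0$.
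\end{proof}

\begin{lem}\label{lem3}
Let $d\ge3$, $S\ge1$ and $\delta,y\in(0,1]$. Let $G$ have maximum degree at most $d$, arbitrary edge signs, and
\begin{equation}\label{girth}
\girth(G)\ge C_0\,y^{-3}\log^2d\,\log(Sd/\delta).
\end{equation}
For every projection $P$ with $\norm{P}_1\le Sn$, there are $H$ and $\ell$ as in Definition~\ref{defZ} such that
\begin{itemize}
\item[(a)] $|H|\le\delta n/(2d)$ and $e^{-y\ell}\le1/S$;
\item[(b)] $-\delta n\le\ip{P}{Z(z)}\le(1+\delta)n$ for all real $z$ with $|z|\le e^{-y}$.
\end{itemize}
\end{lem}

Lemma~\ref{lem3} is proved in the supplementary material. It is the one place where $P^2=P$ is used. If $Z(z)$ were positive semidefinite, (b) would hold for all $0\preceq X\preceq I$. On an expander, $Z(z)$ can have very large negative eigenvalues. However, a sparse vector sees only a tree-like part of $G$, on which $Z(z)$ is nearly positive. The matrices $P$ and $I-P$ are the sums of the outer products of their own columns, and these columns are sparse on average. The main difficulty is that some columns may be dense. We remove $H$ to cut such columns into light pieces.

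\begin{theorem}\label{thm1}
Let $d\ge3$, $S\ge1$ and $\delta,y\in(0,1]$, and let $G$ be any graph of maximum degree at most $d$ which satisfies (\ref{girth}). Then every projection $P$ of rank $k$ with $\norm{P}_1\le Sn$ satisfies
\[
\sum_{u\sim v}|P_{uv}|\le\frac4\pi\,e^{y}\log(4S+3)\sqrt{(k+\delta n)(n-k+\delta n)}+\delta n .
\]
\end{theorem}

\begin{proof}
Give each edge $uv$ the sign of $P_{uv}$, with either sign if $P_{uv}=0$. Apply Lemma~\ref{lem3} and define
\[
f(z)=\frac{2\ip{P}{Z(e^{-y}z)}-n}{(1+2\delta)n}.
\]
By (b), $|f|\le1$ on $[-1,1]$. On the complex unit disc the entries of $Z$ have modulus at most $1$, so $|f|\le2S+1$ there. Since $Z(0)=I$ and the linear terms of $Z$ come from the edges of $G-H$,
\[
\sqrt{1-f(0)^2}=\frac{2\sqrt{(k+\delta n)(n-k+\delta n)}}{(1+2\delta)n},\qquad
f'(0)=\frac{2e^{-y}}{(1+2\delta)n}\sum_{\substack{u\sim v\\u,v\notin H}}|P_{uv}|.
\]
Lemma~\ref{lem2} bounds the last sum by the first term in the theorem. The pairs which meet $H$ contribute at most $2d|H|\le\delta n$.
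\end{proof}

\begin{theorem}\label{thm2}
\begin{itemize}
\item[(a)] Under A1 and A2,
\[
\log S-\log\log S-C\ \le\ \frac{\pi}{4}\cdot\frac{\Phi(S)}{\sqrt{k(n-k)}}\ \le\ \log S+C.
\]
\item[(b)] Under A3, if $1\le S\le\sigma^2\sqrt d/2$, then $\ |\Phi_{\cvx}(S)-nS/2|\le n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The lower bound is Lemma~\ref{lem1}. For the upper bound, take $y=1/\log S$ and $\delta=y\sigma^2$. By A1 we have $1/\delta\le d$, so A2 implies (\ref{girth}). Since $\delta\le y\min(\alpha,1-\alpha)$, Theorem~\ref{thm1} gives
\[
\Phi(S)\le\frac4\pi e^y(1+y)\log(4S+3)\,\sigma n+\sigma n\le\frac4\pi\sigma n(\log S+C).
\]

(b) For feasible $X$, the sum of its positive entries is $(\norm{X}_1+\1^\top X\1)/2\le(S+1)n/2$. This gives the upper bound. For the lower bound, let $\bar A=A-\frac{d}{n-1}(J-I)$. It has zero diagonal and $\bar A\1=0$. Girth at least $5$ implies $n-1\ge d^2$, and therefore
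\begin{equation}\label{abar}
\norm{\bar A}_2\le3\sqrt d,\qquad\norm{\bar A}_1\le2nd,\qquad\ip{A}{\bar A}\ge n(d-1).
\end{equation}
Thus $X=\alpha I+\frac{S-1}{2d}\bar A$ is feasible for (\ref{cvx}) and has $\norm{X}_1\le Sn$. Its affinity is at least $\frac{(S-1)(d-1)}{2d}n\ge\frac{S-2}{2}n$.
\end{proof}

Theorem~\ref{thm2} is the precise form of (\ref{law}). Fix $k/n$ and a budget $s$, and take the degree and then the girth sufficiently large. As $\Phi$ is nondecreasing, the least $S$ with $\Phi(S)\ge\Phi_{\cvx}(s)$ is
\[
S=\exp\left(\Big(\frac\pi8+o(1)\Big)\frac{n\,s}{\sqrt{k(n-k)}}\right),\qquad s\to\infty.
\]
This bound concerns all projections, so it applies to every rounding of (\ref{cvx}). Since $|P_{uv}|\le1$, Theorem~\ref{thm1} also holds when $Sn$ bounds $\sum|P_{uv}|^q$ for some $0<q<1$, or the number of nonzero entries. For fixed parameters it holds with high probability on random $d$-regular graphs, with an extra term $o(n)$, because deleting $o(n)$ edges removes all their short cycles.

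We now compare with earlier work. The analyses of nonconvex SSC and related manifold problems in \cite{lfly,manpl,sdh} concern stationary points, and do not compare (\ref{ncvx}) with (\ref{cvx}). The relaxation (\ref{cvx}) is also used in sparse PCA \cite{vclr}, and the closest results we know come from the rank-one case of that problem. Krauthgamer, Nadler and Vilenchik \cite{knv} showed that the relaxation fails in a spiked model. Chan, Papailiopoulos and Rubinstein \cite{cpr} gave an integrality gap of $\exp\exp(\Omega(\sqrt{\log\log n}))$. Bandeira, Mixon and Steinerberger \cite{bms} found a positive semidefinite $X$ for which every decomposition $X=\sum_ix_ix_i^\top$ has $\sum_i\norm{x_i}_1^2\ge c\sqrt n\norm{X}_1$. Their example is dense, with $\norm{X}_1/\Tr X$ of order $\sqrt n$, and the loss squares this ratio. In Theorem~\ref{thm2} the loss is exponential and occurs at sparsity independent of $n$.

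Several ingredients of our proof are borrowed. Positivity of the kernel $z^{\operatorname{dist}(u,v)}$ on trees goes back to Haagerup \cite{haagerup}. Its local positivity on sparse graphs underlies the Sherali--Adams gaps of Charikar, Makarychev and Makarychev \cite{cmm}. Matrices which are positive only on sparse vectors are used as separators in \cite{bdms,bms}. Pairing a measure with a one-parameter family of Riesz products to get a logarithmic bound is an idea from harmonic analysis \cite{mela}. To our knowledge, the inequality for projections, its validity under an average $\ell_1$ budget, and the matching rotation are new.

\section{Consequences for Clustering}

We return to the penalized models (\ref{ncvx}) and (\ref{cvx}) and consider two kinds of affinity matrices. The first shows that in the worst case the loss of sparsity is more than exponential. The second shows that the two models can give very different clusterings.

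\subsection{Affinity matrix given by an exponential kernel}

\begin{theorem}\label{thm3}
For every $\eta>0$ there are $c_\eta,C_\eta>0$ with the following property. For infinitely many $n$, there are an affinity matrix $W$ with equal row sums and a parameter $\beta>0$ such that, for $k=n/2$ and every solution $X^*$ of (\ref{cvx}),
\begin{itemize}
\item[(a)] $\norm{X^*}_1\le C_\eta n$ and $\ip{W}{X^*}>0$;
\item[(b)] every projection $P$, of any rank, with $\ip{W}{P}\ge\eta\ip{W}{X^*}$ has $\norm{P}_1>n^{1+c_\eta}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $G$ be an LPS graph of fixed degree $d>\max\{9,(96/\eta)^2\}$ and large even order $n$. Put $W_{uv}=2^{-\operatorname{dist}(u,v)}$ for $u\ne v$ and $W_{uu}=0$. As $G$ is a Cayley graph, the row sums have a common value $\Delta$. We have $\Delta=o(n)$, because $\Delta\le d^{j+1}+2^{-j}n$ for every $j$. Choose $\beta$ so that $b=1/16$ in (\ref{psi}).

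For large $n$, $\ip{W}{\bar A}=nd(\frac12-\frac{\Delta}{n-1})\ge\frac7{16}nd$. By (\ref{abar}), the matrix $X=\frac12I+\bar A/(6\sqrt d)$ is feasible, and so
\begin{equation}\label{cvxlarge}
\ip{W}{X^*}\ge\Psi(X^*)\ge\Psi(X)\ge\frac5{96}n\sqrt d-\frac n{32}\ge\frac{n\sqrt d}{24}.
\end{equation}
Splitting the pairs according to whether their distance is at most $4$, we get
\[
\tfrac1{16}\norm{X^*}_1\le\ip{W}{X^*}\le d^5n+\tfrac1{32}\norm{X^*}_1.
\]
This proves (a) with $C_\eta=32d^5$.

Now let $P$ be a projection with $\norm{P}_1\le Sn$, where $S=n^{c_\eta}$. Put $j=\lceil\log_2S\rceil$, $\delta=d^{-2j-2}$ and $y=\log2$. Then $\log(Sd/\delta)\le C(1+c_\eta\log n)\log d$. So (\ref{girth}) holds if $c_\eta$ is small enough in terms of $d$ and $n$ is large. Apply Lemma~\ref{lem3} with all signs positive.

The matrices $W+I$ and $Z(\frac12)$ differ only on pairs whose distance exceeds $\ell$ or whose shortest path meets $H$, and $Z(\frac12)$ vanishes on those pairs. Such pairs at distance greater than $\min(\ell,j)$ have $W_{uv}\le1/S$, so they contribute at most $n$ to $\ip{W}{P}$. Each remaining such pair has both ends within distance $j$ of one vertex of $H$, so there are at most $|H|d^{2j+2}\le n$ of them. Hence
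\[
\ip{W}{P}\le\ip{W+I}{P}\le\ip{Z(\tfrac12)}{P}+2n\le4n.
\]
By (\ref{cvxlarge}) and the choice of $d$, this is less than $\eta\ip{W}{X^*}$, which proves (b).
\end{proof}

\subsection{Affinity matrix given by planted clusters and noise}

Let the $n=mk$ points form $k$ clusters of size $m$. Let $\Pi$ be the ideal projection, which has a block $J/m$ for each cluster. Thus $\norm{\Pi}^2=k$ and $\norm{\Pi}_1=n$. We consider affinity matrices with equal row sums $\Delta$ of the form
\begin{equation}\label{model}
W=\omega m\Pi+\Xi+E.
\end{equation}
Here $\omega\in(0,1]$ is the similarity within a cluster. The noise $\Xi$ has arbitrary entries in $[-1,1]$ on the edges of a graph $G$ of maximum degree at most $d$, where $d\ge3$, and is zero elsewhere. The remainder $E$ satisfies $|\ip{E}{P}|\le\sqrt{nk}$ for all projections $P$ of rank $k$. This holds, for instance, if $\norm{E}_2\le\sqrt m$.

\begin{theorem}\label{thm4}
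\begin{itemize}
\item[(a)] In the model (\ref{model}), let $0<b\le\omega/2$ and suppose that $\girth(G)\ge C_0\log^2d\,\log(5d^2m/b)$. Then every global minimizer $U$ of (\ref{ncvx}) with $\beta=b/\Delta$ satisfies
\[
\frac{\norm{\UU-\Pi}^2}{\norm{\Pi}^2}\le\frac{C\log(1/b)}{\omega\sqrt m}.
\]
\item[(b)] Let $m\ge200$ and $\omega=1/8$. There are instances of (\ref{model}), with $d$ fixed and arbitrarily large girth, which contain a set $V_0$ of $(1-100/m)n$ points with the following property. For every $\beta\ge0$ and every solution $X^*$ of (\ref{cvx}), either the rows of $X^*$ indexed by $V_0$ are all equal, or they all vanish off the diagonal.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $P=\UU$ and $r=k-\ip{\Pi}{P}=\frac12\norm{P-\Pi}^2$. From $\Psi(P)\ge\Psi(\Pi)$ we get
\begin{equation}\label{basic}
\omega mr\le b(n-\norm{P}_1)+\ip{\Xi}{P-\Pi}+2\sqrt{nk}.
\end{equation}
Since $\norm{\Xi}_2\le d$, this shows that $S=\max\{1,\norm{P}_1/n\}$ is at most $5d/b$. So Theorem~\ref{thm1} applies to both $P$ and $\Pi$, with $y=1$ and $\delta=1/m$. For an absolute constant $C_1\ge1$, (\ref{basic}) becomes
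\[
\omega mr\le b(n-\norm{P}_1)+C_1\sqrt{nk}\log(7S).
\]
Suppose that $\norm{P}_1\le n$, so that $S=1$. As $\norm{P}_1\ge m\ip{\Pi}{P}=n-mr$, the first term on the right is at most $\omega mr/2$. Suppose instead that $\norm{P}_1>n$. Then the first term is $-bn(S-1)$, and we use $\sqrt{nk}\le n$ together with
\[
\log(7S)\le\log(7C_1/b)+b(S-1)/C_1.
\]
In both cases $\omega mr\le2C_1\sqrt{nk}\log(7C_1/b)$. The claim follows from $\sqrt{nk}=k\sqrt m$ and $b\le\frac12$.

(b) Take an LPS graph of fixed degree $d\ge(50m)^2$, with adjacency matrix $A$, on a set $V_1$ whose size $n_1$ is a large multiple of $100m$. Let $k=n_1/100$, and add a set $V_0$ of $n_0=mk-n_1$ points. Divide each of $V_0$ and $V_1$ into clusters of size $m$. Let $\Xi$ equal $A$ on $V_1\times V_1$, let $E$ equal $dJ/n_0$ on $V_0\times V_0$, and let both vanish elsewhere. All row sums of $W$ equal $\omega m+d$. For large $n_1$ we have $|\ip{E}{P}|\le d\le\sqrt{nk}$ for all projections $P$, and $d/n_0\le1/8$.

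We will use the fact that passing to the block diagonal part of a matrix, for any partition of the points, preserves feasibility in (\ref{cvx}).

Suppose that $b>1/4$. The entries of $W$ in the rows indexed by $V_0$ are at most $1/4$. So setting the off-diagonal entries of $X^*$ in these rows and columns to zero strictly increases $\Psi$, unless they are already zero.

Suppose that $b\le1/4$. Since $0<k<n$, there is a Lagrange multiplier $\nu$ such that every solution of (\ref{cvx}) maximizes $\Psi(X)-\nu\Tr X$ over $0\preceq X\preceq I$. Let $X_0$ and $X_1$ be the blocks of $X^*$ on $V_0$ and $V_1$. As $W$ vanishes between these sets, $X_0\oplus X_1$ is also a solution, and it equals $X^*$ if $b>0$. Each $X_i$ therefore maximizes $\Psi-\nu\Tr$ on its own block.

We claim that $\nu>\omega m$. Let $X'=\frac12I+\bar A/(6\sqrt d)$ on $V_1$. By (\ref{abar}), A3 and $\Tr X_1\le k$,
\[
\Psi(X')\ge n_1\Big(\frac{\sqrt d}{12}-1\Big),\qquad
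\Psi(X_1)\le\omega mk+d+2k\sqrt d\le n_1\Big(\frac{\sqrt d}{50}+m\Big).
\]
Also $0\le\Tr X'-\Tr X_1\le n_1/2$. If $\nu\le\omega m$, replacing $X_1$ by $X'$ would increase $\Psi-\nu\Tr$ by at least $n_1(\frac{19}{300}\sqrt d-1-2m)>0$. This proves the claim.

The vectors supported on $V_0$ with sum zero form an invariant subspace of $W-\nu I$, and by the claim $W-\nu I$ is negative definite on it. If $b=0$, a maximizer of $\ip{W-\nu I}{X}$ annihilates this subspace, so its rows on $V_0$ are equal. If $b>0$, work on $V_0$ and put $\bar X_0=JX_0J/n_0^2$, a nonnegative multiple of $J$ with $\bar X_0\preceq I$. Then
\[
\Psi(X_0)-\nu\Tr X_0\le\ip{W-\nu I-bJ}{X_0}\le\ip{W-\nu I-bJ}{\bar X_0}=\Psi(\bar X_0)-\nu\Tr\bar X_0 .
\]
As $X_0\succeq0$, the second inequality is strict unless $X_0=\bar X_0$. So the rows on $V_0$ are again equal.
\end{proof}

The error bound in (a) does not depend on the noise degree $d$. It tends to zero whenever $\log(1/b)=o(\omega\sqrt m)$, so the logarithmic law gives recovery over a very wide range of penalties. For $b=1/16$ it applies to the instances in (b), where the relative error of nonconvex SSC is thus $O(m^{-1/2})$. On the same instances, SC ($\beta=0$) and convex SSC either embed all of $V_0$ at a single point or link none of its points to any other.

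\section{Conclusion and Future Work}

This paper measured the looseness of the convex SSC model, which was the motivation for the nonconvex approach of \cite{lfly}. On locally tree-like expanders, the affinity of a sparse projection grows logarithmically in its $\ell_1$-norm, with the sharp constant $4/\pi$, while that of the relaxation grows linearly. In the worst case the relaxation admits no dimension-free rounding, and it can miss clusters which the nonconvex model recovers.

Some questions remain. Theorem~\ref{thm4}(a) covers every feasible point whose objective is at least as good as that of $\Pi$, but we do not prove that ADMM reaches such a point. The exponential separation is established for many clusters, with $k/n$ at least about $d^{-1/2}$, and the sharp tradeoff for smaller $k$ is open. It would also be interesting to know whether the girth required in Theorem~\ref{thm1} can be made independent of the degree.

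\newpage
\begin{center}
\LARGE\textbf{Supplementary Material}
\end{center}

\section*{Proof of Lemma \ref{lem3}}

We need two facts about graphs of large girth. In both, $R$ is a positive integer. The first combines the ball growing of Awerbuch and Peleg \cite{ap} with the usual way of cutting a weighted tree.

\begin{lem}\label{lem4}
Let $\Gamma>1$, let $\kappa$ be a positive integer, and let $F$ be a graph of girth greater than $2(2\kappa+1)R+1$. Give its vertices nonnegative weights $w$ of total $r\le\Gamma^\kappa$. Then there is a set $H$ of at most $r/\Gamma$ vertices such that every ball of radius $R$ in $F-H$ has weight at most $\Gamma^2$.
\end{lem}

\begin{proof}
Call a ball of radius $R$ in $F$ \emph{heavy} if its weight exceeds $\Gamma^2$. Initially all heavy balls are unmarked. While an unmarked one remains, call it $Y_0$, and let $Y_{i+1}$ be the union of the unmarked heavy balls which meet $Y_i$. Since $w(Y_0)>1$ and $r\le\Gamma^\kappa$, there is $i<\kappa$ with $w(Y_{i+1})\le\Gamma w(Y_i)$. Record $Y_i$ as a \emph{core} and $Y_{i+1}$ as a \emph{region}, and mark all heavy balls which meet $Y_i$.

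At the end, each heavy ball lies in a region. The cores are disjoint, so the weights of the regions sum to at most $\Gamma r$. Each region lies in a ball of radius $(2\kappa+1)R$, and hence induces a forest.

Root the trees of one such forest. Repeatedly choose a deepest vertex whose remaining subtree has weight above $\Gamma^2$, put this vertex in $H$, and discard its subtree. For a region of weight $w'$, this selects at most $w'/\Gamma^2$ vertices, and their removal leaves components of weight at most $\Gamma^2$. Doing this separately for every region gives $|H|\le r/\Gamma$.

Finally, a ball of radius $R$ in $F-H$ is connected, avoids $H$, and lies in the corresponding ball of $F$. If the latter is heavy, the former lies in a single component of a region with $H$ removed. In either case its weight is at most $\Gamma^2$.
\end{proof}

The second fact uses the recursion behind the Ihara--Bass formula \cite{bass}. A walk is \emph{non-backtracking} if it never reverses the edge it has just used.

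\begin{lem}\label{lem5}
Let $F$ be a signed graph with at most $N$ vertices and girth greater than $2R$. Let $z\in(-1,1)$ satisfy $N|z|^R\le\frac12$. Define $K_{uv}(z)=\sum_\gamma s(\gamma)z^{|\gamma|}$, summed over all non-backtracking walks from $u$ to $v$. Then
\begin{itemize}
\item[(a)] each entry has at most one term with $|\gamma|\le R$, and the absolute values of its other terms sum to at most $2N|z|^R$;
\item[(b)] $K(z)$ is positive definite.
\end{itemize}
\end{lem}

\begin{proof}
Two walks of length at most $R$ use at most $2R$ edges, and these form a forest. In a forest, a non-backtracking walk is determined by its ends. This proves the first claim. It follows that a non-backtracking walk from $u$ to $v$ with length in $(iR,(i+1)R]$ is determined by its positions at times $R,2R,\dots,iR$. So the other terms sum to at most $\sum_{i\ge1}(N|z|^R)^i\le2N|z|^R$.

Let $A_j$ be the coefficient of $z^j$ in $K(z)$, and let $D$ be the degree matrix of $F$. Appending one edge to a walk gives $A_1^2=A_2+D$ and $A_jA_1=A_{j+1}+A_{j-1}(D-I)$ for $j\ge2$. Hence
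\[
K(z)\big(I-zA_1+z^2(D-I)\big)=(1-z^2)I.
\]
The same identity holds at $\theta z$ for $0\le\theta\le1$. So $K(\theta z)$ is a continuous path of invertible symmetric matrices which starts at $K(0)=I$. All of them are therefore positive definite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3}]
\textbf{Choice of parameters.} Set
\begin{gather*}
\Gamma=\frac{20Sd}{\delta},\qquad \ell=\Big\lceil\frac{3\log\Gamma}{y}\Big\rceil,\qquad \Lambda=d^{\ell+1},\qquad \tau=\frac1{\Gamma\Lambda},\\
N=\Gamma^2\Lambda^3,\qquad R=\Big\lceil\frac{3\log N}{y}\Big\rceil,\qquad \kappa=\Big\lceil\frac{\log N}{\log\Gamma}\Big\rceil .
\end{gather*}
Then $\ell\le R$, and every ball of radius $\ell$ in $G$ has at most $\Lambda$ vertices. For $|z|\le e^{-y}$ we have
\begin{equation}\label{decay}
|z|^\ell\le\Gamma^{-3},\qquad|z|^R\le N^{-3}.
\end{equation}
Since $\log\Gamma>4$, $\log d>1$ and $y\le1$, we have $\log N\le14y^{-1}\log\Gamma\log d$. Thus $R\le43y^{-2}\log\Gamma\log d$ and $\kappa\le15y^{-1}\log d$. Also $\log\Gamma\le4\log(Sd/\delta)$. So (\ref{girth}) gives
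\[
\girth(G)>7\kappa R\ge2(2\kappa+1)R+1,
\]
and every subgraph of $G$ meets the girth requirements of Lemmas~\ref{lem4} and~\ref{lem5}.

\textbf{Proof of (a).} Let $p$ range over the $2n$ columns of $P$ and $I-P$. Each has $\norm{p}_2\le1$, and
\begin{equation}\label{total}
\sum_p\norm{p}_1\le3Sn.
\end{equation}
Obtain $\tilde p$ from $p$ by setting the entries of modulus at most $\tau$ to zero. Then $\tilde p$ has at most $\tau^{-2}$ nonzero entries, and $\norm{\tilde p}_1\le\tau^{-1}\le N\le\Gamma^\kappa$. Let $F_p$ be the subgraph of $G$ induced by the vertices within distance $\ell$ of the support of $\tilde p$. It has at most $\tau^{-2}\Lambda=N$ vertices.

Apply Lemma~\ref{lem4} to $F_p$ with the weights $|\tilde p_v|$, and call the resulting set $H_p$. Let $H=\bigcup_pH_p$. By (\ref{total}), $|H|\le3Sn/\Gamma\le\delta n/(2d)$. By (\ref{decay}), $e^{-y\ell}\le1/S$.

\textbf{Proof of (b).} Fix a real $z$ with $|z|\le e^{-y}$ and write $Z=Z(z)$. We show that every column $p$ satisfies
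\begin{equation}\label{column}
p^\top Zp\ge-5\norm{p}_1/\Gamma .
\end{equation}
Each row of $Z$ has $\ell_1$-norm at most $\Lambda$. Therefore
\begin{equation}\label{trunc}
|p^\top Zp-\tilde p^\top Z\tilde p|=|(p+\tilde p)^\top Z(p-\tilde p)|\le2\norm{p}_1\Lambda\tau=2\norm{p}_1/\Gamma.
\end{equation}
Obtain $q$ from $\tilde p$ by setting the entries in $H$ to zero. The rows and columns of $Z$ indexed by $H$ are those of the identity, so $\tilde p^\top Z\tilde p\ge q^\top Zq$.

Let $K=K(z)$ be the matrix of Lemma~\ref{lem5} for the graph $F_p-H$. The lemma applies by (\ref{decay}). Let $u$ and $v$ be in the support of $q$. Every path of length at most $\ell$ from $u$ in $G-H$ lies in $F_p-H$. Hence $Z_{uv}$ is exactly the part of $K_{uv}$ which comes from walks of length at most $\ell$, also when $u=v$. By Lemma~\ref{lem5}(a) and (\ref{decay}),
\[
|Z_{uv}-K_{uv}|\le\Gamma^{-3}\,\mathbb{I}\big[\operatorname{dist}_{F_p-H}(u,v)\le R\big]+2N^{-2}.
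\]
Since $H\supseteq H_p$, the weights $|q_v|$ sum to at most $\Gamma^2$ on each ball of radius $R$ in $F_p-H$. Using $K\succ0$, $\norm{q}_1\le N$ and $N\ge\Gamma$, we obtain
\[
q^\top Zq\ge q^\top Kq-\frac{\norm{q}_1}{\Gamma}-\frac{2\norm{q}_1^2}{N^2}\ge-\frac{3\norm{p}_1}{\Gamma}.
\]
Together with (\ref{trunc}), this proves (\ref{column}).

Because $P=PP^\top$, the number $\ip{P}{Z}$ is the sum of $p^\top Zp$ over the columns $p$ of $P$. The same is true of $I-P$. By (\ref{total}) and (\ref{column}), both $\ip{P}{Z}$ and $\ip{I-P}{Z}$ are at least $-15Sn/\Gamma\ge-\delta n$. Their sum is $\Tr Z=n$, and (b) follows.
\end{proof}

\end{document}
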